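# SHARP BOUNDS FOR THE KIEFER–WOLFOWITZ EQUIVALENCE WITH NUISANCE PARAMETERS AND A FIXED FAMILY OF COMPARISON

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* Primary 62K05; Secondary 46B07, 90C25.

*Key words and phrases:* D-optimality; maximin efficiency; Elfving set; Gelfand widths; Grothendieck inequality.

## SUMMARY

In a linear model with $s$ parameters of interest and $r$ nuisance parameters, call a design measure minimax if it minimizes the largest ratio of actual to best possible variance, over all linear functions of the parameters of interest. For $r=0$ these designs are the D-optimal ones, and the minimax value is $s$. For $r\ge1$ the extreme cases over all models are as follows.

(i) The least minimax value has order $\min\{s,\,1+(s/r)\ln(1+s/r)\}$. It is found exactly for $r=1$, and for unrestricted $r$, where it is smaller than $\pi/2$.

(ii) For unrestricted $r$ and $s\to\infty$, the least minimax efficiency of a D-optimal design is asymptotic to $(1+\pi/2)/s$. The least D-efficiency of a minimax design is asymptotic to $(\pi e/2)(\ln s)/s$.

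(iii) Both efficiencies are determined up to absolute constants for all $s\ge2$ and $r\ge1$. As $s\to\infty$, they stay away from zero if and only if $r=O(\ln s)$.

## 1. Introduction and Summary

This paper determines how much of the Equivalence Theorem of Kiefer & Wolfowitz (1960) remains true for a parameter subsystem when all designs are judged on the same linear functions.

For the full parameter $b$, a D-optimal design minimizes the largest variance in the family $f(x)'b$, $x\in\mathcal X$. Pukelsheim (1978, Section 5), following Kiefer (1961), obtains the corresponding statement for an $s$-dimensional parameter $C'b$. He shows that the variances of comparison belong to certain functions $\hat a_\xi(x)'C'b$. His theorem differs from the classical one in two respects: it carries a side condition, labelled (?), and the functions to be estimated change with the design $\xi$.

Section 2 disposes of the side condition by a standard regularization. It then identifies the part common to all the families of comparison. The largest variance in this fixed family is the largest ratio of actual to best possible variance, a criterion familiar from the study of maximin efficient designs. A D-optimal design keeps this ratio at most $s$. We know of no earlier work on how much smaller the minimax value can be with $r$ nuisance parameters, or on the worst loss from using one criterion in place of the other.

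Section 3 answers the first question by bringing in results from the geometry of normed spaces. One-way layouts are extremal up to a constant factor. Section 4 answers the second question, with lower bounds and matching examples in both directions. It also shows that, once $r/\ln s\to\infty$, there are models in which no design is asymptotically more than half efficient for both criteria.

All results concern design measures. Earlier work is discussed where each section closes. We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

## 2. The Fixed Family of Comparison

**Definitions and Notations 2.1.** (a) A *model of type* $(s,r)$, with $p=s+r$, consists of a measurable space $\mathcal X$ with measurable one-point sets, a measurable $f:\mathcal X\to\mathbb R^p$ whose image is compact and spans $\mathbb R^p$, and a $p\times s$ matrix $C$ of rank $s$. A *design* is a probability measure $\xi$ on $\mathcal X$, and $M(\xi):=\int ff'\,d\xi$. The set $\Xi(C)$ of *feasible* designs is given by $\operatorname{range}C\subset\operatorname{range}M(\xi)$.

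(b) For feasible $\xi$, the standardized variance for estimating $a'C'b$ is $v(a,\xi):=a'C'M(\xi)^+Ca$. Put

$$G(\xi):=\sup_{a\ne0}\ \frac{v(a,\xi)}{\inf_{\eta\in\Xi(C)}v(a,\eta)},$$

and $G(\xi):=\infty$ if $\xi$ is not feasible. We compare the programs

(DO) Minimize $\det C'M(\xi)^+C$ subject to $\xi\in\Xi(C)$,

(MM) Minimize $G(\xi)$ subject to $\xi\in\Xi(C)$.

Their optimal solutions are called *D-optimal* and *minimax*, and are written $\xi_D$ and $\xi_G$. The optimal value of (MM) is the *minimax value* $G^*$.

(c) Passing to $Tf$ and $TC$, with $T$ nonsingular, changes neither program. In general arguments we therefore take $C'=[I_s:0]$, and split $f$ into $y\in\mathbb R^s$ and $z\in\mathbb R^r$. With $M(\xi)$ partitioned accordingly, define

$$\hat a_\xi(x):=y(x)-M_{yz}M_{zz}^+z(x),\qquad J(\xi):=\int\hat a_\xi\hat a_\xi'\,d\xi .$$

Then $\int\hat a_\xi z'\,d\xi=0$. The design is feasible exactly when $J(\xi)$ is nonsingular, and then $J(\xi)^{-1}=C'M(\xi)^+C$. For nonsingular $M(\xi)$, the variances of comparison in Pukelsheim (1978) are

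$$d(x,\xi):=v(\hat a_\xi(x),\xi).$$

(d) Let $\mathcal E:=\operatorname{conv}\{\pm f(x)\mid x\in\mathcal X\}$ be the Elfving set, and put

$$K:=\{a\in\mathbb R^s\mid Ca\in\mathcal E\},\qquad h(u):=\max_{a\in K}u'a,$$

$$\mathcal J:=\{H\mid 0\preceq H\preceq J(\xi)\text{ for some design }\xi\}.$$

Here $\preceq$ is the ordering by nonnegative-definiteness. The Euclidean norm is $\|\cdot\|$, and the $\ell_1$-norm is $\|\cdot\|_1$.

**Remarks 2.2.** (a) The matrices $M(\xi)$ form the compact set $\operatorname{conv}\{f(x)f(x)'\}$. Since $u'J(\xi)u=\min_\beta\int(u'y-\beta'z)^2d\xi$, one has $H\preceq J(\xi)$ if and only if $CHC'\preceq M(\xi)$. Hence $\mathcal J$ is compact and convex. The same formula shows that $J$ is concave.

(b) $K$ is a symmetric convex body. The theorem of Elfving (1952) states that $\inf_\eta v(a,\eta)$ is the square of the norm of $a$ whose unit ball is $K$. Thus, for feasible $\xi$,

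$$G(\xi)=\max_{a\in K}a'J(\xi)^{-1}a=\max_{u\neq0}\frac{h(u)^2}{u'J(\xi)u}.\tag{2.1}$$

For $r=0$ this is $\sup_x f(x)'M(\xi)^{-1}f(x)$, the criterion of Kiefer & Wolfowitz. The functions $\det H$ and $\min_{\|u\|=1}u'Hu/h(u)^2$ are continuous and isotone on $\mathcal J$, so both programs have optimal solutions. We write $J_D:=J(\xi_D)$.

(c) Replacing $y$ by $T(y-Bz)$, with $T$ nonsingular, carries $K$ into $TK$ and every $J(\eta)$ into $TJ(\eta)T'$. This preserves $G$ and all ratios of determinants. Given a feasible $\xi$, we may therefore arrange that

$$\int yz'\,d\xi=0,\qquad J(\xi)=\int yy'\,d\xi=I_s,\qquad G(\xi)=\max_{a\in K}\|a\|^2 .$$

The model is then said to be *normalized at* $\xi$.

**Lemma 2.3.** (a) *If $a\in K$, then $aa'\in\mathcal J$.*

(b) *For every design $\xi$ and every $u\in\mathbb R^s$,*

$$J(\xi)u\in\Big(\int|u'\hat a_\xi|\,d\xi\Big)K .\tag{2.2}$$

*Moreover, $\max_\xi u'J(\xi)u=h(u)^2$.*

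(c) *One has $\operatorname{trace}J_D^{-1}H\le s$ for all $H\in\mathcal J$, and $G(\xi_D)\le s$.*

*Proof.* (a) Write $Ca$ as a convex combination $\sum w_i(\pm f(x_i))$. Jensen's inequality gives $Caa'C'\preceq\sum w_if(x_i)f(x_i)'$.

(b) The vector $\int(u'\hat a_\xi)f\,d\xi$ equals $CJ(\xi)u$, and it lies in $(\int|u'\hat a_\xi|\,d\xi)\,\mathcal E$. This is (2.2). By the Cauchy–Schwarz inequality it implies $u'J(\xi)u\le h(u)(u'J(\xi)u)^{1/2}$. Part (a) shows that the bound $h(u)^2$ is attained.

(c) Differentiate $\ln\det((1-t)J_D+tH)$ at $t=0$. Then insert $H=aa'$, $a\in K$. □

**Regularization Lemma 2.4.** *For $0<t\le1$ there is a design $\xi$ with nonsingular $M(\xi)$ and $\sup_x d(x,\xi)\le s+tr$.*

*Proof.* Since $\det J$ is bounded, $(\det J)^{1-t}(\det M)^t$ attains its maximum at a nonsingular $M=M(\xi)$. Its logarithm is $\ln\det M-(1-t)\ln\det M_{zz}$. The derivative towards the one-point measure at $x$ is nonpositive, so that

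$$f'M^{-1}f-p\le(1-t)(z'M_{zz}^{-1}z-r).$$

As $f'M^{-1}f=d+z'M_{zz}^{-1}z$, this reads $d+t\,z'M_{zz}^{-1}z\le s+tr$. □

Because $d(\cdot,\xi)$ integrates to $s$, the lemma gives $\inf_\xi\sup_xd(x,\xi)=s$. This is equation (5.28) of Pukelsheim (1978), and so condition (?) may be deleted from his Theorem 5.7. The lemma also shows how (MM) arises from that theorem.

**Comparison Theorem 2.5.** *$K$ is the intersection of the sets $\operatorname{conv}\{\pm\hat a_\xi(x)\mid x\in\mathcal X\}$, taken over all $\xi$ with nonsingular $M(\xi)$.*

*Proof.* Each of these sets is the image of $\mathcal E$ under a map $(y,z)\mapsto y-Bz$, and so contains $K$.

Conversely, fix $u\ne0$, and apply Lemma 2.4 to the model of type $(1,r)$ with regression function $(u'y,z)$. With Lemma 2.3(b) we obtain a design $\xi$ with nonsingular $M_{zz}$ such that

$$\sup_x\,(u'\hat a_\xi(x))^2\le(1+tr)\,u'J(\xi)u\le(1+tr)\,h(u)^2 .$$

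Mixing in a small amount of a nonsingular design makes $M(\xi)$ nonsingular, and changes the left side arbitrarily little. Letting $t\to0$, we see that the support function of the intersection is at most $h$. □

**Comments and Previous Work.** Regret criteria equivalent to D-optimality for the full parameter go back to Kiefer (1962). For maximin efficient designs see Müller (1995), and for their relation to D-optimality when $r=0$ see Schwabe (1997).

By (2.1) and Lemma 2.3(b), $1/G(\xi)$ is also the least relative noncentrality for testing $C'b=0$. This is the standardized maximin T-criterion of Dette, Melas & Shpilev (2013), taken over all alternatives; they bound it by means of a D-optimal design.

Lemmas 2.3 and 2.4 use standard arguments, and no novelty is claimed for them. An equivalence theorem covering singular designs is in Pukelsheim (1980).

## 3. The Minimax Value

Let $g(s,r)$ be the infimum of $G^*$ over all models of type $(s,r)$. One may add a design point at which nothing but a new nuisance parameter is observed. This changes neither $K$ nor $\mathcal J$. Hence $g(s,r)$ is nonincreasing in $r$, with a limit $g(s,\infty)$.

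Let $m_s$ be the mean of $|u_1|$ over the unit sphere of $\mathbb R^s$, and define

$$\kappa_s:=\frac1{s\,m_s^2}=\frac{\pi\,\Gamma(\frac{s+1}2)^2}{s\,\Gamma(\frac s2)^2},\qquad \psi(s,r):=\min\Big\{s,\ 1+\frac sr\ln\Big(1+\frac sr\Big)\Big\}.$$

For a standard normal $\mathbb R^s$-vector $U$ one has $\kappa_s=\frac\pi2(E\|U\|)^2/s$. Thus $\kappa_s<\pi/2$, and $\kappa_s\to\pi/2$.

**Eigenvalue Inequalities 3.1.** *In a model of type $(s,r)$, assume $\|a\|\le\rho$ for all $a\in K$. Let $\mu_1\ge\dots\ge\mu_s$ be the eigenvalues of $J(\xi)$, for any design $\xi$. Then, for $j=1,\dots,s$,*

$$\mu_1+\dots+\mu_j\le j\rho^2/\kappa_j,\tag{3.1}$$

$$\mu_j\le\rho^2/g(j,r).\tag{3.2}$$

*Proof.* Write $J=J(\xi)$, and first let $j=s$. For a unit vector $u$, (2.2) gives $u'Ju\le\rho\int|u'\hat a_\xi|\,d\xi$. Averaging over the sphere, we get

$$\frac1s\operatorname{trace}J\le\rho\,m_s\int\|\hat a_\xi\|\,d\xi\le\rho\,m_s(\operatorname{trace}J)^{1/2},$$

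which is (3.1). If $\mu_s>0$, then $g(s,r)\le G(\xi)\le\rho^2/\mu_s$, which is (3.2).

For general $j$, let the rows of $P$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_j$. The model $(Py,z)$ has type $(j,r)$, and in it $K$ and $J$ are replaced by $PK$ and $PJP'$. The first case applies to this model. □

To bring in the number of nuisance parameters we need two published results.

*Restricted invertibility* (Spielman & Srivastava 2012, Thm. 2, with $L=I$). If $\frac1n\sum_{i=1}^ny_iy_i'=I_s$ and $0<\varepsilon<1$, then there is a set $S$ of $\lfloor\varepsilon^2s\rfloor$ indices such that

$$\Big\|\sum_{i\in S}v_iy_i\Big\|^2\ge(1-\varepsilon)^2s\,\|v\|^2\quad\text{for all }v\in\mathbb R^S.\tag{3.3}$$

*Widths of the octahedron* (Kashin 1977; Garnaev & Gluskin 1984; see Foucart et al. 2010, Thm. 1.1). For $1\le r<m$, let $\omega(m,r)$ be the infimum, over all $r\times m$ matrices $Z$, of $\max\{\|v\|^2/\|v\|_1^2\mid v\ne0,\ Zv=0\}$. Then

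$$\omega(m,r)\asymp\min\{1,\ r^{-1}\ln(em/r)\}.\tag{3.4}$$

**Width Lemma 3.2.** *For $r\ge1$ one has $g(s,r)\le(s+r)\,\omega(s+r,r)$. If $0<\varepsilon<1$ and $m:=\lfloor\varepsilon^2s\rfloor>r$, then also*

$$g(s,r)\ge(1-\varepsilon)^2s\,\omega(m,r).\tag{3.5}$$

*Proof.* In the *one-way layout* the regression vectors are the $p$ coordinate vectors of $\mathbb R^p$, so that $\mathcal E$ is the $\ell_1$-ball. The uniform design $\xi_0$ has

$$G(\xi_0)=p\,\max\{\|v\|^2/\|v\|_1^2\mid 0\ne v\in\operatorname{range}C\}.\tag{3.6}$$

Choosing the range of $C$ inside the nullspace of $Z$ gives the upper bound.

Now take any model. The criterion $G$ is continuous at nonsingular $M$, and $G((1-t)\xi+t\eta)\le G(\xi)/(1-t)$. It therefore suffices to bound $G(\xi)$ when $M(\xi)$ is nonsingular and $\xi$ is uniform on points $x_1,\dots,x_n$, repetitions being allowed.

Normalize at $\xi$, and choose $S$ as in (3.3). If $0\neq v\in\mathbb R^S$ and $\sum v_iz(x_i)=0$, then $\sum v_iy(x_i)/\|v\|_1$ belongs to $K$. Hence $G(\xi)\ge(1-\varepsilon)^2s\,\|v\|^2/\|v\|_1^2$. Maximizing over $v$ gives (3.5). □

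**Value Theorem 3.3.** (a) *$g(s,r)\asymp\psi(s,r)$ for all $s,r\ge1$.*

(b) *$g(s,\infty)=\kappa_s$.*

(c) *$g(s,1)=(s+1)/2$. This value is attained by the contrasts of $s+1$ treatments.*

(d) *If $s\to\infty$ and $1\le r=o(\ln s)$, then $g(s,r)/s\to1/2$.*

*Proof.* (a) Put $\tau=s/r$. The upper bound follows from $G^*\le s$, Lemma 3.2 and (3.4), since

$$(1+\tau)(1+\ln(1+\tau))\asymp1+\tau\ln(1+\tau).$$

If $\tau<8$, then $\psi\le1+8\ln9$, and $G^*\ge1$ gives the lower bound. If $\tau\ge8$, use (3.5) with $\varepsilon=1/2$. Here $m\ge2r$ and $m\ge s/8$, whence $1+\tau\le9m/r\le(em/r)^3$. By (3.4), $g(s,r)$ is at least a constant multiple of $\min\{s,\tau\ln(1+\tau)\}\ge\psi/2$.

(b) Normalize at a feasible $\xi$. Then (3.1), with $j=s$ and $\rho^2=G(\xi)$, says that $G(\xi)\ge\kappa_s$.

For the converse, take one-way layouts in which the rows $u_1',\dots,u_p'$ of $C$ are unit vectors whose empirical distribution tends weakly to the uniform distribution. By (3.6),

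$$G(\xi_0)=\max_{\|a\|=1}\ \frac{p^{-1}\sum(u_i'a)^2}{\big(p^{-1}\sum|u_i'a|\big)^2}.$$

Both averages are equicontinuous in $a$. They therefore converge uniformly, to $1/s$ and $m_s$. So $C$ has rank $s$ for large $p$, and $G(\xi_0)\to\kappa_s$.

(c) I. If $\sum v_i=0$, then the positive and negative parts of $v$ both have $\ell_1$-norm $\|v\|_1/2$, so that $\|v\|^2\le\|v\|_1^2/2$. For the contrasts, (3.6) thus gives $G(\xi_0)\le(s+1)/2$.

II. Normalize any model of type $(s,1)$ at a feasible $\xi$. Choose $\beta\in\mathbb R^s$ to minimize $R:=\max_x\|y-\beta z\|$. Integration shows $R^2\ge s$. Replace $y$ by $y-\beta z$, which leaves $K$ unchanged. Then

$$0\in\operatorname{conv}\{z(x)y(x)\mid\|y(x)\|=R\},$$

for otherwise a small move of $\beta$ in a separating direction would lower $R$.

If some point with $\|y\|=R$ has $z=0$, then $y\in K$ and $G(\xi)\ge s$. Otherwise, Carathéodory's theorem gives at most $s+1$ vectors $(y_i,z_i)\in\pm f(\mathcal X)$ with $\|y_i\|=R$ and $z_i>0$, and a convex combination $\sum c_iy_i=0$. Expanding its squared norm, and using $\sum c_i^2\ge1/(s+1)$, we find $i\ne j$ with $y_i'y_j\le-R^2/s$. The vector $(z_jy_i-z_iy_j)/(z_i+z_j)$ lies in $K$. Hence

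$$G(\xi)\ge R^2\,\frac{z_i^2+z_j^2+2z_iz_j/s}{(z_i+z_j)^2}\ge R^2\,\frac{s+1}{2s}\ge\frac{s+1}2 .$$

(d) The upper bound follows from (c) and monotonicity in $r$. For the lower bound fix $\varepsilon$ in (3.5), and put $\theta:=2/(m^{1/r}-1)$, which tends to zero.

Given $Z$, norm the span of its columns $z_i$ by taking $\operatorname{conv}\{\pm z_i\}$ as the unit ball. If the least distance $\theta'$ between two columns exceeded $\theta$, comparison of volumes would give $m\le(1+2/\theta')^r<m$. Hence $z_i-z_j=Zw$ for some $i\ne j$ and some $w$ with $\|w\|_1\le\theta$. This yields a nullvector $v$ of $Z$ with $\|v\|\ge\sqrt2-\theta$ and $\|v\|_1\le2+\theta$. Thus $\liminf g(s,r)/s\ge(1-\varepsilon)^2/2$, and we let $\varepsilon\to0$. □

**Comments and Previous Work.** The constants $\kappa_s$ are those of the finite-dimensional little Grothendieck inequality; see Grothendieck (1953) and Briët, de Oliveira Filho & Vallentin (2010). The example in (b) is the usual extremal configuration for that inequality. The averaging in (3.1) corresponds to the bound of Grünbaum (1960) for the projection constant of Euclidean space.

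Step II adapts the classical proof of the theorem of Jung (1901). Selecting a well-conditioned part of a decomposition of the identity, as in Lemma 3.2, follows Vershynin (2001), who builds on the restricted invertibility theorem of Bourgain and Tzafriri. The contribution of this section is to combine these tools into bounds that hold for every regression model.

## 4. D-Optimal Versus Minimax Designs

The *minimax efficiency* and the *D-efficiency* of a design are

$$\operatorname{eff}_G(\xi):=G^*/G(\xi),\qquad\operatorname{eff}_D(\xi):=\big(\det J(\xi)/\det J_D\big)^{1/s}.$$

We wish to find the worst cases

$$W_G(s,r):=\inf\operatorname{eff}_G(\xi_D),\qquad W_D(s,r):=\inf\operatorname{eff}_D(\xi_G),$$

where the infima extend over all models of type $(s,r)$ and all their optimal designs. Like $g$, both are nonincreasing in $r$, and we write $r=\infty$ for the limits. The theorem of Kiefer & Wolfowitz says that $W_G(s,0)=W_D(s,0)=1$.

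All our examples come from one construction.

**Adjunction Lemma 4.1.** *Let $1\le k<s$ and $\alpha:=k/s$. Take a model of type $(s-k,r)$ with minimax value $\gamma$. Adjoin $k$ design points whose expected responses are $k$ new parameters of interest. In the resulting model of type $(s,r)$, a design with total weight $w$ on the new points satisfies*

$$\operatorname{eff}_G\le w\Big(1+\frac\gamma k\Big),\qquad\operatorname{eff}_D\le\frac{(1-w)^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.\tag{4.1}$$

*Every D-optimal design has $w=\alpha$. Every minimax design has $1-w=\gamma/(k+\gamma)$.*

*Proof.* Mark the old model by the index $0$. Let a feasible $\xi$ put weights $w_1,\dots,w_k$ on the new points and $(1-w)\eta$ on the old ones. Then $J(\xi)$ is block diagonal, with blocks $\operatorname{diag}(w_i)$ and $(1-w)J_0(\eta)$. The set $K$ is the convex hull of $K_0$ and the $\ell_1$-ball in the new coordinates. Hence

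$$G(\xi)=\max\Big\{\frac1{w_1},\dots,\frac1{w_k},\frac{G_0(\eta)}{1-w}\Big\}\ge\max\Big\{\frac kw,\frac\gamma{1-w}\Big\},$$

$$\det J(\xi)\le(w/k)^k(1-w)^{s-k}\max_\eta\det J_0(\eta).$$

For given $w$, either bound can be attained. Optimizing over $w$ yields $G^*=k+\gamma$, the two optimal weights, and (4.1). Designs that are not feasible have both efficiencies zero. □

**Example 4.2.** Take a saturated $2^{s-1}$ factorial in which the main effects are of interest. This is a one-way layout, and the rows of $C$ are all sign vectors. Szarek (1976) proves $(E|\sum\epsilon_ia_i|)^2\ge\|a\|^2/2$ for independent symmetric signs $\epsilon_i$. By (3.6), the uniform design has $G\le2$.

Adjoin one control treatment whose mean is also of interest. Every D-optimal design gives it weight $1/s$, and estimates its mean with efficiency $1/s$. Giving it weight $1/3$, and spreading the rest uniformly, makes the design at least $1/3$-efficient for *every* linear function of the $s$ parameters. □

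To bound the D-efficiency of a minimax design from below we use a dual solution of (MM). The essential point is that this dual solution is itself a member of $\mathcal J$, which forces its eigenvalues to be spread out.

**Duality Lemma 4.3.** *Let the model be normalized at a minimax design. Then there is a matrix $Q\succeq0$ such that*

$$\operatorname{trace}QH\le G^*\quad\text{for all }H\in\mathcal J,\tag{4.2}$$

$$\det(I_s+\lambda Q)\ge(1+\lambda)^{G^*}\quad\text{for all }\lambda>0.\tag{4.3}$$

*Proof.* I. Let $K^*:=\{a\in K\mid\|a\|^2=G^*\}$. We claim that $\min_{a\in K^*}a'Ha\le G^*$ for every $H\in\mathcal J$.

The matrices $H_t:=(1-t)I_s+tH$, $0\le t<1$, lie in $\mathcal J$. Uniformly on $K$,

$$a'H_t^{-1}a=\|a\|^2-t\,(a'Ha-\|a\|^2)+O(t^2).$$

If the claim failed, the bracket would exceed a positive constant on an open neighborhood of $K^*$. On the rest of $K$, $\|a\|^2$ stays below $G^*$ by a fixed amount. For small $t>0$, a design with $J(\xi)\succeq H_t$ would then have $G(\xi)<G^*$, which is impossible.

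II. Apply the minimax theorem to $\operatorname{trace}QH$ on the compact convex sets $\operatorname{conv}\{aa'\mid a\in K^*\}$ and $\mathcal J$. It gives a member $Q$ of the first set that satisfies (4.2). Clearly $\operatorname{trace}Q=G^*$. By Lemma 2.3(a), $Q\in\mathcal J$, and so (4.2) yields $\operatorname{trace}Q^2\le G^*$.

III. The function $\phi(q):=\int_0^\lambda(1+tq)^{-1}dt$ is convex and decreasing on $[0,\infty)$, and $q\phi(q)=\ln(1+\lambda q)$. Let $q_i$ be the eigenvalues of $Q$. Jensen's inequality with weights $q_i/G^*$ gives

$$\ln\det(I_s+\lambda Q)=\sum q_i\phi(q_i)\ge G^*\phi\Big(\sum q_i^2/G^*\Big)\ge G^*\phi(1).$$

This is (4.3). □

**Determinant Inequality 4.4.** *Let the model be normalized at a minimax design $\xi_G$. Assume that a positive-definite $A\preceq I_s$ and a number $\sigma>0$ satisfy $\operatorname{trace}AJ_D\le sG^*/\sigma$. Then, for all $t>0$,*

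$$\operatorname{eff}_D(\xi_G)\ge(\det A)^{1/s}\,\frac{e\,\sigma}{(1+t)\,s}\,\ln\Big(1+\frac{ts}\sigma\Big).\tag{4.4}$$

*Proof.* Put $\lambda:=ts/\sigma$ and $N:=A+\lambda Q$. The arithmetic-geometric mean inequality and (4.2) give

$$(\det N\,\det J_D)^{1/s}\le\tfrac1s\operatorname{trace}NJ_D\le(1+t)\,G^*/\sigma .$$

Since $A^{-1}\succeq I_s$, (4.3) gives

$$\det N=\det A\cdot\det(I_s+\lambda Q^{1/2}A^{-1}Q^{1/2})\ge\det A\cdot(1+\lambda)^{G^*}.$$

As $J(\xi_G)=I_s$, it follows that

$$\operatorname{eff}_D(\xi_G)=(\det J_D)^{-1/s}\ge(\det A)^{1/s}\,\frac{\sigma\,(1+\lambda)^{G^*/s}}{(1+t)\,G^*}.$$

Now use $e^x\ge ex$ with $x=(G^*/s)\ln(1+\lambda)$. □

For $r=0$ one has $\|y\|^2\le G^*$, so that $A=I_s$ and $\sigma=s$ are admissible. With $t=e-1$, (4.4) then returns the classical result $\operatorname{eff}_D(\xi_G)=1$. Part (c) of the next theorem shows that the same inequality is asymptotically exact at $r=\infty$.

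**Main Theorem 4.5.** *Let $s\ge2$.*

(a) *For all $r\ge1$, with $\delta:=\psi(s,r)/s$,*

$$W_G(s,r)\asymp\delta,\qquad W_D(s,r)\asymp\delta\ln(1+1/\delta).$$

(b) *For unrestricted $r$,*

$$\frac{1+(1-1/s)\,\kappa_{s-1}}s\le W_G(s,\infty)\le\frac{1+\kappa_{s-1}}s .$$

*In particular, $s\,W_G(s,\infty)\to1+\pi/2$.*

(c) *As $s\to\infty$,*

$$W_D(s,\infty)=\Big(\frac{\pi e}2+o(1)\Big)\frac{\ln s}s .$$

*Proof.* (a) I. Lemma 2.3(c), and Lemma 4.1 with $k=1$, give

$$\frac{g(s,r)}s\le W_G(s,r)\le\frac{1+g(s-1,r)}s .\tag{4.5}$$

As $\psi$ is at least one and increases with $s$, Theorem 3.3(a) yields $W_G\asymp\delta$.

II. For the lower bound on $W_D$, choose an absolute constant $0<c\le1$ with $g\ge c\psi$. Normalize at $\xi_G$, and let $\mu_1\ge\dots\ge\mu_s$ be the eigenvalues of $J_D$. Concavity of the logarithm gives $\psi(j,r)\ge(j/s)^2\psi(s,r)$ for $j\le s$. So (3.2) implies

$$(j/s)^2\mu_j\le G^*/(c\,\psi(s,r)).$$

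Let $A$ have the eigenvectors of $J_D$, with eigenvalue $(j/s)^2$ in place of $\mu_j$. Then Inequality 4.4 applies with $\sigma=c\,\psi(s,r)$, and $(\det A)^{1/s}=(s!/s^s)^{2/s}\ge e^{-2}$. Taking $t=1$, we obtain

$$\operatorname{eff}_D(\xi_G)\ge\frac c{2e}\,\delta\ln(1+1/\delta).$$

III. For the upper bound, put $L:=\ln(1+1/\delta)$. Since $1/s\le\delta\le1$, one has $\ln2\le L\le s$. If $L<2$, then $\delta L$ exceeds a positive absolute constant, and $W_D\le1$ suffices.

If $L\ge2$, take $k=\lfloor s/L\rfloor\ge s/(2L)$ in Lemma 4.1. By Theorem 3.3(a) the old model can be chosen with $\gamma\le c'\delta s$, where $c'\ge1$ is absolute. Every minimax design then has $1-w\le\gamma/k\le x:=2c'\delta L$. The denominator in (4.1) is at least $1/2$. Also $x\ge\delta$ and $\alpha\le1/L$. Therefore

$$\operatorname{eff}_D(\xi_G)\le2x^{1-\alpha}\le2x\,\delta^{-\alpha}\le2e\,x=4e\,c'\,\delta L .$$

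(b) The upper bound follows from (4.5) and Theorem 3.3(b).

For the lower bound, normalize at $\xi_G$ and let $\mu_j$ be as in Step II. Lemma 2.3(c), with $H=I_s$, gives $\sum_{j\le s}1/\mu_j\le s$. The Cauchy–Schwarz inequality and (3.1) give

$$\sum_{j<s}\frac1{\mu_j}\ge\frac{(s-1)^2}{\sum_{j<s}\mu_j}\ge\frac{(s-1)\,\kappa_{s-1}}{G^*}.$$

Hence $G(\xi_D)\le G^*/\mu_s\le sG^*-(s-1)\kappa_{s-1}$. Divide by $G(\xi_D)$, and use $G(\xi_D)\le s$, to obtain

$$s\operatorname{eff}_G(\xi_D)\ge1+\frac{(s-1)\,\kappa_{s-1}}{G(\xi_D)}\ge1+\Big(1-\frac1s\Big)\kappa_{s-1}.$$

(c) By (3.1), Inequality 4.4 applies in every model with $A=I_s$ and $\sigma=\kappa_s$. Since $\kappa_s\to\pi/2$, the choice $t=1/\ln s$ gives the lower bound.

For the upper bound take $k=\lfloor s/\ln s\rfloor$ in Lemma 4.1. By Theorem 3.3(b) the old model can be chosen with $\gamma\le\pi/2$. Every minimax design has $1-w\le\pi/(2k)$, and so

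$$\operatorname{eff}_D(\xi_G)\le\frac\pi{2k}\cdot\frac{(2k/\pi)^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}} .$$

Here $\alpha\to0$ and $\alpha\ln k\to1$. Thus the second factor tends to $e$. □

By (4.5) and Theorem 3.3(c),

$$\frac12+\frac1{2s}\le W_G(s,1)\le\frac12+\frac1s .$$

For large $s$, a single nuisance parameter can thus cost a D-optimal design about half of its minimax efficiency. By Theorem 3.3(d), the limit $1/2$ persists for $1\le r=o(\ln s)$.

In every model, the mixture $w\xi_G+(1-w)\xi_D$ has $\operatorname{eff}_G\ge w$ and $\operatorname{eff}_D\ge1-w$. Beyond the logarithmic range, asymptotically no better compromise can be guaranteed.

**Corollary 4.6.** *Let $s\to\infty$ and $r=r(s)\ge1$.*

(a) *Each of $W_G(s,r)$ and $W_D(s,r)$ is bounded away from zero if and only if $r=O(\ln s)$.*

(b) *If $r/\ln s\to\infty$, then there are models of type $(s,r)$ in which*

$$\sup_\xi\,\big(\operatorname{eff}_G(\xi)+\operatorname{eff}_D(\xi)\big)\to1 .$$

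*Proof.* (a) One has $\delta=\min\{1,\ s^{-1}+r^{-1}\ln(1+s/r)\}$. This is bounded away from zero if $r=O(\ln s)$. It tends to zero along every subsequence on which $r/\ln s\to\infty$. Now apply Theorem 4.5(a).

(b) In Lemma 4.1 take $k=\lceil s\sqrt\delta\,\rceil$ and $\gamma\le c'\delta s$. Then $\alpha\to0$ and $\gamma/k\to0$. Since $(1-w)^{1-\alpha}\le1-w+\alpha$, the two bounds in (4.1) add up to at most $1+o(1)$, uniformly in $w$. The supremum is at least one, as $\xi_D$ shows. □

**Comments and Previous Work.** The known inequality $G(\xi_D)\le s$ gives $W_G\ge1/s$. Likewise (2.1) and Lemma 2.3 give $J_D\preceq sJ(\xi_G)$, and hence $W_D\ge1/s$. For unrestricted $r$, Theorem 4.5 improves the first bound by the asymptotic factor $1+\pi/2$ and the second by $(\pi e/2)\ln s$, and shows that neither factor can be raised. We are not aware of earlier versions of Inequality 4.4, Theorem 4.5 or Corollary 4.6. The passage from a trace bound to a determinant bound is the one used in inequality (5.15) of Pukelsheim (1978).

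These results concern the family $K$ singled out by Theorem 2.5. A fixed family does yield exact equivalence if it is built from the solution, as is the ellipsoid $\{a\mid a'J_D^{-1}a\le s\}$, but it then presupposes the D-optimal design. For general finite $r$, the best constants in Theorems 3.3(a) and 4.5(a) remain undetermined.
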